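\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, latexsym}
\usepackage{cite}
\usepackage{xcolor}
\usepackage{mdframed}
\mdfsetup{linecolor=white, backgroundcolor=gray!20}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{{\noindent\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\par\medskip}

\title{Quick Relaxation for Any Number of Flocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chazelle and Karntikoon's bound on the relaxation
time of the Vicsek-Cucker-Smale model of bird flocking. As in their work, the
weights are time-invariant, the initial state is normalized, and a new link
requires a velocity difference above a fixed threshold. The proof uses one
quadratic potential and a standard eigenvalue estimate. It also improves the
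bound: with $n$ birds and minimum weight $\rho$, all velocities are within
$\eps$ of their limits after $O(n^2/\rho)\log(2/\eps)$ steps, however many
flocks there are. The earlier bound was exponential in the number of flocks.
\end{abstract}

\section{Introduction}\label{intro}

We consider the Vicsek-Cucker-Smale model~\cite{CS,Vicsek} in the form studied
by Chazelle and Karntikoon~\cite{CK22}. There are $n$ birds, with positions
$x_i(t)\in\mathbb{R}^3$ and velocities $v_i(t)\in\mathbb{R}^3$. At time $t$
they communicate over an undirected, loopless graph $G_t$, whose connected
components are called {\em flocks}. With $N_i(t)$ denoting the set of
neighbors of bird $i$ in $G_t$, the motion is given, for $t=0,1,\ldots$, by
\begin{equation}\label{model}
\begin{cases}
\, x_i(t+1)= x_i(t)+ v_i(t+1); \\
\, v_i(t+1)= v_i(t) + a_i\sum_{j\in N_i(t)}\bigl( v_j(t) - v_i(t)\bigr).
\end{cases}
\end{equation}
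The weights $a_i$ do not depend on time and satisfy
$0<a_i\leq 1/(|N_i(t)|+1)$ for all $t$; the smallest one is denoted by
$\rho\in(0,1/2]$. The initial state is normalized as in~\cite{CK22}:
$\|x_i(0)\|\leq 1$ and $\|v_i(0)\|\leq\sqrt{\rho/n}$.
Birds are linked when they are within a distance $r\leq 1$ of each other,
except that a new link also requires their velocities to differ by more than
a fixed threshold $\eps_o>0$. We use only the following two consequences of
this rule:
\begin{itemize}
\item[(A)] if $\{i,j\}\in G_t$, then $\|x_i(t)-x_j(t)\|\leq 1$;
\item[(B)] if $t\geq 1$ and $\{i,j\}\in G_t\setminus G_{t-1}$, then
$\|v_i(t)-v_j(t)\|>\eps_o$.
\end{itemize}

\vspace{0.2cm}
\begin{mdframed}
\begin{theorem}\label{main}
In the model above, the network is eventually constant and each velocity
$v_i(t)$ tends to a limit $v_i^*$, common to all the birds of a final flock.
For any $0<\eps<1$, we have $\|v_i(t)-v_i^*\|\leq\eps$ for every bird $i$ and
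every
\[
t\;\geq\;\frac{n^2}{\rho}\ln\frac{2}{\eps}+t_o,
\qquad\text{where}\qquad
t_o=\Bigl\lceil \frac{9n^2}{\rho\,\eps_o^2}\Bigr\rceil .
\]
\end{theorem}
\end{mdframed}
\vspace{0.2cm}

The main theorem of~\cite{CK22} bounds the relaxation time by
\[
O(n^2/\rho)\log(1/\eps)+O(n^2/\rho)^{m+2}\log(n/\rho),
\]
where $m$ is the maximum number of flocks and $\eps_o$ is a
constant.\footnote{The statement in~\cite{CK22} absorbs $\eps_o$ into the
$O$-notation. Tracking it through the proof there gives a factor $1/\eps_o$ up
to logarithms, against $1/\eps_o^2$ here. Our improvement concerns $n$, $\rho$
and $m$.}
Theorem~\ref{main} implies this bound and lowers its second term to
$O(n^2/\rho)$. The relaxation time is therefore polynomial in $n$ and $1/\rho$
without the restriction to a bounded number of flocks found in~\cite{CK22} and
in its expanded version~\cite{CK24}. The threshold in~(B) matters: under a
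different hysteresis rule, which lets flocks merge at arbitrarily small
relative speeds, convergence can take a tower-of-twos number of
steps~\cite{Ch14}.

The overall plan is due to Chazelle and Karntikoon: show that $v_i(t)$
approaches the line-of-sight vector, roughly $x_i(t)/t$, and infer that no edge
can be created late. To do so, they bound the $s$-energy of disconnected
averaging systems by induction on $m$, use that bound to count the network
switches, and then trace a chain of birds backward in time. We replace these
three steps by a single computation, which shows that
$\sum_i\|x_i(t)-tv_i(t)\|^2/a_i$ grows at most linearly, however often the
network switches. Functionals of this type are classical in the study of hard
spheres and kinetic equations~\cite{Illner,Perthame}. In flocking, Yin, Gao,
Yue and Fu~\cite{YGYF} have used an inequality on a velocity-position moment to
prove the convergence of velocities in the discrete-time Cucker-Smale model
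with short-range weights. What we add is the observation that such a
functional cuts off edge creation in the present model after $O(n^2/\rho)$
steps. No result from these papers is needed.

In~\S\ref{averaging}, we locate the spectrum of a single averaging step.
In~\S\ref{flocking}, we bound the potential, prove Theorem~\ref{main}, and give
an example on which its bound is attained, up to a constant factor, for
small~$\eps$.

\section{Reversible Averaging}\label{averaging}

Put $q_i=1/a_i$, so that $|N_i(t)|+1\leq q_i\leq 1/\rho$. For
$f,g\in(\mathbb{R}^3)^n$, write $\langle f,g\rangle_q=\sum_i q_i\,f_i\cdot g_i$
and $\|f\|_q^2=\langle f,f\rangle_q$, and abbreviate $f_i-f_j$ as $f_{ij}$.
Note that $\|f_i\|\leq\|f\|_q$, and that the initial conditions give
$\|x(0)\|_q^2\leq n/\rho$ and $\|v(0)\|_q\leq 1$.

The velocities obey $v(t+1)=P_tv(t)$, where $P_t=I-L_t$ and
$(L_tf)_i=a_i\sum_{j\in N_i(t)}f_{ij}$. Grouping terms by edge, we get
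\begin{equation}\label{dirichlet}
\langle f,L_t\,g\rangle_q=\sum_{\{i,j\}\in G_t} f_{ij}\cdot g_{ij}\,.
\end{equation}
Thus $L_t$ is self-adjoint and positive semidefinite for this inner product,
and its kernel $K_t$ consists of the vectors that are constant on each flock of
$G_t$. The next estimate is of a standard kind (see, e.g.,~\cite{LO}); we
include its proof for completeness.

\begin{lemma}\label{spectrum}
The nonzero eigenvalues of $L_t$ lie in $[\,\rho/n^2,\;2-2\rho\,]$.
\end{lemma}

\proof
Let $L_tf=\lambda f$, with $\lambda\neq 0$ and $\|f\|_q=1$. Since
$|N_i(t)|\leq q_i-1\leq(1-\rho)q_i$,
\[
\lambda=\sum_{\{i,j\}\in G_t}\|f_{ij}\|^2
\leq 2\sum_i |N_i(t)|\,\|f_i\|^2\leq 2-2\rho .
\]
For the lower bound, choose $i$ with $q_i\|f_i\|^2\geq 1/n$, so that
$\|f_i\|^2\geq\rho/n$. As $f$ is orthogonal to $K_t$, the sum of $q_jf_j$ over
the flock of $i$ is zero; hence $f_i\cdot f_j\leq 0$ for some $j$ in that
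flock. Applying Cauchy-Schwarz along a simple path from $i$ to $j$, we find that
$\rho/n\leq\|f_i\|^2\leq\|f_{ij}\|^2\leq n\lambda$.
\proofend

It follows that the eigenvalues of $P_t$ on $K_t^\perp$ have absolute value at
most $1-\rho/n^2$. Since $P_t$ is the identity on $K_t$, it never increases the
$q$-norm.

\section{The Relaxation Time of Flocking}\label{flocking}

We first show that no edge is created from time $t_o$ on. We then show that
the velocities converge exponentially fast once the network can only lose
edges.

\subsection{The end of flock fusion}

Define $z(t)=x(t)-t\,v(t)$. The point $z_i(t)$ is where bird $i$ would have
started had it always flown at its present velocity. If two birds meet at time
$t$ with velocities more than $\eps_o$ apart, their virtual starting points are
at least $\eps_o t-1$ apart. The next lemma shows that these points spread out
only like $\sqrt{t}$.

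\begin{lemma}\label{potential}
For any $t\geq 1$, we have $\|z(t)\|_q^2\leq n^2t/\rho$.
\end{lemma}

\proof
Fix $t\geq 0$ and write $x=x(t)$, $w=t\,v(t)$ and $L=L_t$. Then $z(t)=x-w$
and, by~(\ref{model}),
\[
z(t+1)=x(t)-t\,v(t+1)=z(t)+Lw .
\]
By Lemma~\ref{spectrum}, $\|Lw\|_q^2\leq(2-2\rho)\langle w,Lw\rangle_q$.
Together with~(\ref{dirichlet}), this gives
\begin{align*}
\|z(t+1)\|_q^2-\|z(t)\|_q^2
&=2\langle x-w,Lw\rangle_q+\|Lw\|_q^2\\
&\leq 2\langle x,Lw\rangle_q-2\rho\langle w,Lw\rangle_q
=2\sum_{\{i,j\}\in G_t}\bigl(x_{ij}\cdot w_{ij}-\rho\|w_{ij}\|^2\bigr).
\end{align*}
By~(A), each summand is at most $\|w_{ij}\|-\rho\|w_{ij}\|^2\leq 1/(4\rho)$,
and there are at most $\binom{n}{2}$ of them. Summing over time, we obtain,
for $t\geq 1$,
\[
\|z(t)\|_q^2\leq\frac{n}{\rho}+\frac{n(n-1)\,t}{4\rho}\leq\frac{n^2t}{\rho}\,.
\]
\proofend

Suppose that $\{i,j\}\in G_t$, with $t\geq t_o$. Since $t\,v(t)=x(t)-z(t)$, it
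follows from~(A) and Lemma~\ref{potential} that
\[
\|v_{ij}(t)\|
\leq\frac{\|x_{ij}(t)\|+\|z_i(t)\|+\|z_j(t)\|}{t}
\leq\frac{1+2n\sqrt{t/\rho}}{t}
\leq\frac{3n}{\sqrt{\rho t}}\leq\eps_o .
\]
By~(B), the edge is not new. Therefore
\begin{equation}\label{nested}
G_{t+1}\subseteq G_t
\qquad\text{and}\qquad
K_t\subseteq K_{t+1}
\qquad\text{for all } t\geq t_o .
\end{equation}

\subsection{Stabilization}

Flocks may still split after time $t_o$, but this does no harm, and we do not
need the optional rule for locking them mentioned in~\cite[\S3.1]{CK22}.
For $t\geq t_o$, let $\hat v(t)$ be the $q$-orthogonal projection of $v(t)$ onto
$K_t$, and let $\Delta_t=\|v(t)-\hat v(t)\|_q$ be the distance from $v(t)$ to
$K_t$. By~(\ref{nested}), $\hat v(t)$ also lies in $K_{t+1}$, so
Lemma~\ref{spectrum} gives
\[
\Delta_{t+1}\leq\|v(t+1)-\hat v(t)\|_q
=\bigl\|P_t\bigl(v(t)-\hat v(t)\bigr)\bigr\|_q
\leq(1-\rho/n^2)\,\Delta_t .
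\]
As $\Delta_{t_o}\leq\|v(t_o)\|_q\leq\|v(0)\|_q\leq 1$, we have
$\Delta_t\leq e^{-\rho(t-t_o)/n^2}$.

Again by~(\ref{nested}), every $P_k$ with $k\geq t$ fixes $\hat v(t)$. Since
these maps do not increase the $q$-norm, the entire tail $v(t),v(t+1),\ldots$
stays in the closed ball of radius $\Delta_t$ centered at $\hat v(t)$. The
velocities thus form a Cauchy sequence, whose limit $v^*$ lies in that ball as
well; hence
\[
\|v_i(t)-v_i^*\|\leq\|v(t)-v^*\|_q\leq 2\Delta_t\leq 2e^{-\rho(t-t_o)/n^2}.
\]
This is at most $\eps$ for $t\geq t_o+(n^2/\rho)\ln(2/\eps)$. Finally, the
decreasing sequence of graphs $(G_t)_{t\geq t_o}$ is eventually constant, and
$v^*=\lim\hat v(t)$ is constant on each flock of the final graph.
Theorem~\ref{main} is proved.
\proofend

\subsection{A lower bound}

The following example is not part of the proof. It shows that the term
$(n^2/\rho)\log(1/\eps)$ cannot be improved in general. Like the lower bound on
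the $s$-energy in~\cite{CK22}, it relies on the slowest mode of a path.

Let $n\geq 2$, $r=3/(2n)$, and $a_i=\rho\leq 1/3$ for all $i$. Put
$\lambda=2\rho\bigl(1-\cos\frac{\pi}{n}\bigr)$, which is $\Theta(\rho/n^2)$ and
at most $2/3$, and set $\delta=\lambda/(5n)$. The birds move on a line,
starting from
\[
x_i(0)=\frac{i}{n}\,,\qquad v_i(0)=\delta\cos\frac{(i-1/2)\pi}{n}\,.
\]
Then $G_0$ is a path and $L_0v(0)=\lambda v(0)$. As long as the network is
unchanged, $v(t)=(1-\lambda)^tv(0)$, so no bird travels farther than
$\delta/\lambda=1/(5n)$. Consecutive birds thus remain within $7/(5n)<r$ of each
other and all other pairs at least $8/(5n)>r$ apart, so the network never
changes. We conclude that $v^*=0$ and
$\|v_1(t)\|\geq(\delta/2)(1-\lambda)^t$ for all $t$. For any
$\eps\leq\delta^2/4$, relaxation takes $\Omega(n^2/\rho)\log(1/\eps)$ steps.

\begin{thebibliography}{9}
{\small

\bibitem{Ch14}
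Chazelle, B.
{\em The convergence of bird flocking},
J. ACM 61 (2014), 21:1--35.

\bibitem{CK22}
Chazelle, B., Karntikoon, K.
{\em Quick relaxation in collective motion},
Proc. 61st IEEE Conference on Decision and Control, Cancun, Mexico, 2022;
arXiv:2207.00213.

\bibitem{CK24}
Chazelle, B., Karntikoon, K.
{\em The $s$-energy and its applications},
arXiv:2410.22341, 2024.

\bibitem{CS}
Cucker, F., Smale, S.
{\em Emergent behavior in flocks},
IEEE Trans. Automatic Control 52 (2007), 852--862.

\bibitem{Illner}
Illner, R.
{\em On the number of collisions in a hard sphere particle system in all space},
Transport Theory Statist. Phys. 18 (1989), 71--86.

\bibitem{LO}
Landau, H.J., Odlyzko, A.M.
{\em Bounds for eigenvalues of certain stochastic matrices},
Linear Algebra Appl. 38 (1981), 5--15.

\bibitem{Perthame}
Perthame, B.
{\em Time decay, propagation of low moments and dispersive effects for kinetic
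equations},
Comm. Partial Differential Equations 21 (1996), 659--686.

\bibitem{Vicsek}
Vicsek, T., Czir\'{o}k, A., Ben-Jacob, E., Cohen, I., Shochet, O.
{\em Novel type of phase transition in a system of self-driven particles},
Physical Review Letters 75 (1995), 1226--1229.

\bibitem{YGYF}
Yin, X., Gao, Z., Yue, D., Fu, Y.
{\em Convergence of velocities for the short range communicated discrete-time
Cucker--Smale model},
Automatica 129 (2021), 109659.

}
\end{thebibliography}
\end{document}
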